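\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\Jm}{\mathsf{J}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\Vm}{\mathsf{V}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Cce}{C_{\mathrm{CE}}}
\newcommand{\Cav}{C_{\mathrm{av}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{When a Constant Envelope Achieves the Exact Capacity of Peak-Limited MIMO Fading Channels Known Only at the Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
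The ergodic capacity of multiple-input multiple-output (MIMO) Gaussian fading channels is studied under peak amplitude constraints, with the channel matrix known only at the receiver. The transmit antennas are divided among power amplifiers, each of which limits the norm of its own signal. The constant-envelope input runs every amplifier at its peak level, in an independent and uniformly random direction. For i.i.d.\ Rayleigh fading, this input is proved to achieve capacity at every signal-to-noise ratio (SNR) if and only if every amplifier feeds more antennas than the receiver has. The capacity is then an explicit integral. Two practical transmitters are examined further. For a single amplifier and isotropic fading, optimality is equivalent to one scalar inequality. On the $N\times N$ Rayleigh channel, as $N$ grows, it holds up to an SNR asymptotic to $(2N^2)^{2/3}$ and fails beyond. For one amplifier per antenna, optimality holds for every phase-invariant fading law under which each antenna alone delivers a total SNR of at most $1/2$. It also holds for Rayleigh fading with equal amplifiers, a fixed number of receive antennas and sufficiently many transmit antennas, up to an SNR exponential in the number of transmit antennas.
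\end{abstract}

\section{Introduction}

Under an average power constraint, the capacity of the Gaussian channel is given by Shannon's formula~\cite{Shannon}. Telatar~\cite{Telatar} found its multi-antenna counterpart. When a Rayleigh fading matrix is known only at the receiver, one input, the white Gaussian vector, is optimal at every signal-to-noise ratio (SNR).

A power amplifier, however, limits the peak of the signal, and under this constraint exact answers are rare. Smith~\cite{Smith} proves that the optimal input of the real scalar channel has finitely many mass points. Their number and positions change with the SNR and are in general found numerically. Related structure theorems appear in~\cite{ShamaiBarDavid,Chan,Rassouli}. Explicit optimal inputs are known at small amplitudes: a single sphere for the identity channel matrix~\cite{DytsoSphere}, and two points for certain $2\times2$ matrices~\cite{DytsoKramer}.

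For general multiple-input multiple-output (MIMO) channels, research has therefore turned to bounds~\cite{DytsoMIMO,Favano,FavanoSubsets}. Favano, Ferrari, Magarini and Barletta~\cite{Favano} use the convexity of the noiseless output region to derive a sphere packing bound that is tight at high SNR. They apply it to a transmitter with one amplifier, which gives the \emph{total amplitude} (TA) constraint, and to a transmitter with one amplifier per antenna, which gives the \emph{per-antenna} (PA) constraint. Amplifiers that feed groups of antennas are considered in~\cite{FavanoSubsets}. At finite SNR these bounds leave a gap.

A separate line of work imposes a constant envelope from the start, either on each antenna~\cite{He} or on the whole vector~\cite{Sedaghat}. Symmetry then identifies the best input. It does not tell whether a transmitter that may also use smaller amplitudes could do better.

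\subsection*{Contribution}

We determine the peak-limited capacity exactly for several classes of fading channels. We keep the constraints of~\cite{Favano,FavanoSubsets}. Those works let the transmitter know the channel matrix, whereas we follow Telatar's ergodic model, in which only the receiver knows it. We do not determine the capacity with full transmitter knowledge.

Let $N$ and $M$ be the numbers of transmit and receive antennas. The \emph{constant-envelope} (CE) input drives each amplifier at its peak level in an independent, uniformly random direction. We prove the following.
\begin{itemize}
\item For Rayleigh fading, the CE input achieves capacity at every SNR if and only if each amplifier feeds more than $M$ antennas (Theorem~\ref{T:all}). In particular, this gives the TA capacity at every SNR whenever $N>M$. To our knowledge, no optimal input was previously known at all SNRs for a Gaussian channel under these constraints.
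\item For the TA constraint and any isotropic fading law, the CE input is optimal if and only if one scalar inequality holds (Theorem~\ref{T:test}). For Rayleigh fading with $M=N\to\infty$, the transition occurs at the SNR $(1+o(1))(2N^2)^{2/3}$ (Theorem~\ref{T:square}).
\item For the PA constraint and any phase-invariant fading law, the CE input is optimal if each antenna alone delivers a total SNR of at most $1/2$, whatever $N$ and $M$ are (Theorem~\ref{T:PA}). For Rayleigh fading with equal amplifiers, fixed $M$ and large $N$, it is optimal up to an SNR exponential in $N$ (Theorem~\ref{T:PAray}).
\end{itemize}
The common idea is to look for convexity in the output density, where~\cite{Favano} finds it in the output region. A sphere is not convex, yet in the cases above its noisy image has a density that is log-concave, or close enough to being so.

\subsection*{Structure of the Paper}

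Section~\ref{S:prelim} collects the tools. Section~\ref{S:model} gives the model and Section~\ref{S:previous} recalls the known bounds. Section~\ref{S:main} contains the results valid at every SNR. Section~\ref{S:cases} treats the TA and PA constraints, and Section~\ref{S:end} concludes.

\subsection*{Notation}

Vectors are bold and matrices are sans serif. We write $\Hm^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm j$ for the imaginary unit. Relative entropy is $\KL(\cdot\|\cdot)$, convolution is $*$, and $I_0$ is the modified Bessel function. Logarithms are natural. Hessians, covariances and the inner product $\langle\cdot,\cdot\rangle$ on $\mathbb C^M$ refer to its identification with $\mathbb R^{2M}$.

\section{Preliminaries}\label{S:prelim}

By Pr\'ekopa's theorem~\cite{Prekopa}, marginals and convolutions of log-concave functions are log-concave. A log-concave function $g$ on $\mathbb R$ satisfies
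\begin{equation}\label{eq:lc}
g(t)\,g(t-a-b)\le g(t-a)\,g(t-b),\qquad a,b\ge0 .
\end{equation}
The value of a log-concave density on $\mathbb R$ at its mean is at least $1/e$ times its supremum~\cite{Fradelizi}. A density on $[0,\infty)$ with mean one has supremum at least $1/2$. Hence a log-concave density $g$ on $[0,\infty)$ with mean one obeys
\begin{equation}\label{eq:mean}
g(1)\ge 1/(2e).
\end{equation}

Let $\bv U$ be uniform on the unit sphere of $\mathbb C^N$. Its phases are independent and uniform, and they are independent of $(|U_1|^2,\dots,|U_N|^2)$, which is uniform on the simplex. Consequently, for $M<N$, the first $M$ entries of $\bv U$ have density
\begin{equation}\label{eq:arch}
\frac{(N-1)!}{\pi^M(N-M-1)!}\,(1-\|\bv u\|^2)^{N-M-1},\qquad \|\bv u\|<1 .
\end{equation}
For $M=N-1$ this is the uniform law on the ball, a classical extension of a theorem of Archimedes.

For $Z\sim\CN(0,1)$ and $v\ge0$, the variable $|\sqrt v+Z|^2$ has density and Laplace transform
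\begin{equation}\label{eq:ncx}
e^{-t-v}I_0(2\sqrt{vt})\quad(t\ge0),\qquad\qquad \frac{1}{1+z}\exp\Big(-\frac{vz}{1+z}\Big)\quad(z>-1).
\end{equation}
The density is at most one. It is log-concave, because $I_0(2\sqrt u)=\prod_l(1+4u/\zeta_l^2)$, where the $\zeta_l$ are the positive zeros of the Bessel function $J_0$. The transform shows that $|\sqrt v+Z|^2$ is distributed as a sum of $1+Q$ independent unit exponentials, with $Q$ Poisson of mean $v$.

Finally, let $\Hm$ be $N\times N$ with i.i.d.\ $\CN(0,1)$ entries, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\Hm^*\Hm$. Then $\lambda_1$ is exponential with mean $1/N$~\cite{Edelman}. The eigenvalues form a determinantal process with a Hermitian kernel. Thus the number of them in an interval is distributed as a sum of independent Bernoulli variables, and $\Var\sum_k f(\lambda_k)\le\E\sum_kf(\lambda_k)^2$ for $f\ge0$~\cite{Hough}.

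\section{System Model}\label{S:model}

We consider the complex channel
\begin{equation}
\bv Y=\Hm\bv X+\bv Z,\qquad \bv Z\sim\CN(\bv 0,\Id_M).
\end{equation}
The $M\times N$ matrix $\Hm$ is independent of $(\bv X,\bv Z)$, is drawn afresh at each channel use, and is known only at the receiver. The antennas are divided into $B$ groups of sizes $N_1,\dots,N_B$. We write $\bv x=(\bv x_1,\dots,\bv x_B)$ and $\Hm=[\Hm_1,\dots,\Hm_B]$ accordingly. Given amplitudes $A_b>0$, the constraint region and the capacity are
\begin{equation}
\sX\triangleq\{\bv x:\|\bv x_b\|\le A_b,\ b=1,\dots,B\},\qquad C\triangleq\sup_{\bv X\in\sX}\I(\bv X;\bv Y\mid\Hm).
\end{equation}
The TA constraint is the case $B=1$, and the PA constraint is the case $B=N$.

Throughout, we assume that $\E\|\Hm\|_F^2<\infty$ and that the fading is \emph{invariant}: $\Hm\Vm$ has the law of $\Hm$ for every block-diagonal unitary $\Vm$ with block sizes $N_1,\dots,N_B$. We call such fading isotropic in the TA case and phase-invariant in the PA case. \emph{Rayleigh fading} means i.i.d.\ $\CN(0,1)$ entries, and it is invariant for every grouping. The SNR is $\rho\triangleq\sum_bA_b^2$, which under Rayleigh fading is the mean SNR per receive antenna at peak drive. (The SNR plotted in~\cite{Favano} corresponds to $\rho/(2N)$.)

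The CE input $\bv X^\circ$ has independent blocks, with $\bv X_b^\circ$ uniform on the sphere of radius $A_b$. Its output density and its rate are
\begin{equation}\label{eq:Cce}
q_\Hm(\bv y)\triangleq\pi^{-M}\,\E_{\bv X^\circ}\big[e^{-\|\bv y-\Hm\bv X^\circ\|^2}\big],\qquad
\Cce\triangleq-\E\int q_\Hm\log q_\Hm\,d\bv y-M\log(\pi e).
\end{equation}
No optimization remains in~\eqref{eq:Cce}.

The model also covers a constant matrix $\Hm_0\Vm$, where the transmitter knows $\Hm_0$ but not the block rotation $\Vm$. The rate of the CE input does not depend on $\Vm$, and the worst-case rate of any input is at most its average over a Haar-distributed $\Vm$. So whenever $C=\Cce$ for that fading law, $\Cce$ is also the largest mutual information that can be guaranteed for all $\Vm$.

\section{Previously Proposed Bounds}\label{S:previous}

For an invertible matrix known at both ends, the authors of~\cite{Favano} bound the capacity through the intrinsic volumes of $\Hm\sX$. At high SNR their bound and the entropy power lower bound~\cite{DytsoMIMO} both equal
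\begin{equation}\label{eq:vol}
\log\mathrm{Vol}_{2M}(\Hm\sX)-M\log(\pi e)+o(1).
\end{equation}
Such upper bounds also bound $C$ after averaging over $\Hm$. Another bound comes from relaxing the constraint to $\E\|\bv X\|^2\le\rho$. For Rayleigh fading, this gives Telatar's capacity~\cite{Telatar},
\begin{equation}\label{eq:telatar}
C\le\Cav\triangleq\E\log\det\Big(\Id_M+\frac{\rho}{N}\Hm\Hm^*\Big).
\end{equation}

The closest exact result is due to Dytso, Al, Poor and Shamai~\cite{DytsoSphere}. For the identity channel in dimension $n$, they prove that a single sphere is optimal exactly up to a critical radius, which grows like $\sqrt n$. The critical SNR per dimension therefore stays bounded. We will see that under Rayleigh fading it grows like $N^{4/3}$ when $N=M$, and is infinite when $N>M$.

\section{Constant-Envelope Capacity}\label{S:main}

Let $\psi_\Hm\triangleq-\log q_\Hm$ and define
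\begin{equation}
D_\Hm(\bv x)\triangleq\KL\big(\CN(\Hm\bv x,\Id_M)\,\|\,q_\Hm\big)=\E_{\bv Z}[\psi_\Hm(\Hm\bv x+\bv Z)]-M\log(\pi e),\qquad D(\bv x)\triangleq\E[D_\Hm(\bv x)].
\end{equation}
Both are finite and continuous, since $0\le\psi_\Hm(\bv y)-M\log\pi\le(\|\bv y\|+\sqrt\rho\,\|\Hm\|_F)^2$. For a block-diagonal unitary $\Vm$ we have $q_{\Hm\Vm}=q_\Hm$, so invariance gives $D(\Vm\bv x)=D(\bv x)$. Since $\Cce=\E[D(\bv X^\circ)]$, it follows that
\begin{equation}\label{eq:const}
D(\bv x)=\Cce\quad\text{whenever }\|\bv x_b\|=A_b\text{ for all }b .
\end{equation}
We use the standard optimality condition in the following form.

\begin{lemma}\label{L:kkt}
$C=\Cce$ if and only if $D(\bv x)\le\Cce$ for all $\bv x\in\sX$.
\end{lemma}
\begin{proof}
An input law $P$ with output density $q_{P,\Hm}$ has rate $\int D\,dP-\E[\KL(q_{P,\Hm}\|q_\Hm)]\le\sup_\sX D$. This proves sufficiency. Conversely, let $D(\bv x)>\Cce$. Send $\bv x$ with probability $\varepsilon$ and $\bv X^\circ$ otherwise, and call the output density $q_{\varepsilon,\Hm}$. The rate is at least $(1-\varepsilon)\Cce+\varepsilon\,\E[\KL(\CN(\Hm\bv x,\Id_M)\|q_{\varepsilon,\Hm})]$. By lower semicontinuity of relative entropy, the last expectation exceeds $\Cce$ for small $\varepsilon$.
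\end{proof}

\begin{theorem}\label{T:all}
(a) For invariant fading with $\operatorname{rank}\Hm_b<N_b$ almost surely for every $b$, we have $C=\Cce$ for all amplitudes $A_1,\dots,A_B$.

(b) For Rayleigh fading and fixed ratios between the amplitudes, $C=\Cce$ for every $\rho>0$ if and only if $\min_bN_b>M$. If $\min_bN_b\le M$, then $C>\Cce$ for all sufficiently large $\rho$.
\end{theorem}
\begin{proof}
(a) Fix $\Hm$. Each $\Hm_b$ has a null vector, so $\Hm_b\bv X_b^\circ$ is a linear function of the projection of $\bv X_b^\circ$ onto a complex hyperplane. By~\eqref{eq:arch}, this projection is uniform on a ball. Hence $\Hm\bv X^\circ$ is a linear image of a vector that is uniform on a product of balls. By Pr\'ekopa's theorem, $q_\Hm$ is log-concave. Thus $\psi_\Hm$ is convex, and so are $D_\Hm$ and $D$. The region $\sX$ is the convex hull of the set in~\eqref{eq:const}, so $D\le\Cce$ on $\sX$. Lemma~\ref{L:kkt} applies.

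(b) If $\min_bN_b>M$, use (a). Suppose that $N_b\le M$ for some $b$. Let $r_\Hm$ be the minimum of $\|\Hm\bv x\|/\sqrt\rho$ over the set in~\eqref{eq:const}. It does not depend on $\rho$ and is continuous in $\Hm$. It is positive when $\Hm_b$ is injective and the other blocks vanish, so $\E[r_\Hm^2]>0$. The inequality $\|\bv Z-\Hm\bv x\|^2\ge\frac12\|\Hm\bv x\|^2-\|\bv Z\|^2$ gives
\[
D(\bv 0)\ge\tfrac12\,\rho\,\E[r_\Hm^2]-2M .
\]
On the other hand, $\Cce\le M\log(1+\rho)$. Hence $D(\bv 0)>\Cce$ for large $\rho$.
\end{proof}

Part (a) allows, for example, arbitrary correlation among the receive antennas and different path losses for different groups.

\subsection{Asymptotic Gap}

We can now compute the exact high-SNR cost of replacing Telatar's average constraint by a peak constraint.

\begin{corollary}
For the TA constraint and Rayleigh fading with $N>M$, the gap $\Cav-C$ is nondecreasing in $\rho$, and as $\rho\to\infty$ it tends to
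\begin{equation}\label{eq:gap}
\Delta\triangleq M\log\frac eN+\log\frac{(N-1)!}{(N-M-1)!}-(N-M-1)\sum_{k=N-M}^{N-1}\frac1k .
\end{equation}
\end{corollary}
\begin{proof}
Let $\bv G\sim\CN(\bv 0,\Id_N/N)$, which has the covariance of $\bv U$. By Theorem~\ref{T:all}, $\Cav-C$ is the average over $\Hm$ of the relative entropy between the laws of $\Hm\bv U+\bv Z/\sqrt\rho$ and $\Hm\bv G+\bv Z/\sqrt\rho$. By data processing and lower semicontinuity, this relative entropy increases to its noiseless value. Since $\Hm$ has rank $M$, that value is $M\log(\pi e/N)$ minus the differential entropy of~\eqref{eq:arch}. Under~\eqref{eq:arch}, $1-\|\bv u\|^2$ has the Beta$(N-M,M)$ law, whose mean logarithm is $-\sum_{k=N-M}^{N-1}1/k$. This gives~\eqref{eq:gap}.
\end{proof}

For instance, $\Delta$ is about $0.44$ bit for $(N,M)=(2,1)$ and $0.27$ bit for $(4,2)$. For $N=M+1$, the corollary shows that $C$ has the asymptote~\eqref{eq:vol}, averaged over $\Hm$. With one spare antenna, the volume term is thus reached without any channel knowledge at the transmitter.

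\subsection{Multiple Access and Error Exponents}

Let $\varphi$ be the density of $\bv Z$. For $\gamma\ge0$ and an input law $P$, Gallager's function~\cite{Gallager} is $E_0(\gamma,P)\triangleq-\log\E\int\alpha_P^{1+\gamma}d\bv y$, where $\alpha_P(\bv y)\triangleq\int\varphi(\bv y-\Hm\bv x)^{1/(1+\gamma)}dP(\bv x)$. Its maximum over $P$ defines the random coding and sphere packing exponents.

\begin{corollary}
Assume the hypothesis of Theorem~\ref{T:all}(a).

(a) If the groups are separate users, the capacity region is given by $\sum_{b\in\mathcal T}R_b\le\Cce(\mathcal T)$ for all $\mathcal T\subseteq\{1,\dots,B\}$, where $\Cce(\mathcal T)$ is~\eqref{eq:Cce} computed for the groups in $\mathcal T$ alone.

(b) If $B=1$, the CE input maximizes $E_0(\gamma,P)$ for every $\gamma\ge0$.
\end{corollary}
\begin{proof}
(a) For independent inputs, the bound on $\sum_{b\in\mathcal T}R_b$ is the mutual information of the channel formed by the groups in $\mathcal T$. By Theorem~\ref{T:all}(a), the CE input maximizes all these bounds at once.

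(b) Let $P^\circ$ be the CE law and $\alpha=\alpha_{P^\circ}$. Up to a constant, $\alpha$ is the CE output density for noise variance $1+\gamma$, so it is even and log-concave. Therefore $\bv x\mapsto\int\alpha(\bv y)^\gamma\varphi(\bv y-\Hm\bv x)^{1/(1+\gamma)}d\bv y$ is even and log-concave, and hence nonincreasing along rays. Its average $\beta(\bv x)$ over $\Hm$ is radial, so it is smallest on the boundary of $\sX$. Convexity of $t^{1+\gamma}$ now gives $\E\int(\alpha_P^{1+\gamma}-\alpha^{1+\gamma})\,d\bv y\ge(1+\gamma)\int\beta\,d(P-P^\circ)\ge0$.
\end{proof}

\section{Practical Cases}\label{S:cases}

Theorem~\ref{T:all}(a) does not cover square Rayleigh channels under the TA constraint, nor the PA constraint. In both cases $q_\Hm$ can fail to be log-concave. We now find ranges of SNR in which $C=\Cce$ still holds.

\subsection{Total Amplitude Constraint}

The next result extends the criterion of~\cite{DytsoSphere} from the identity matrix to all isotropic fading laws. Its proof replaces convexity by directional convexity, a notion from the theory of stochastic orders~\cite{Shaked}.

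\begin{theorem}\label{T:test}
For the TA constraint, isotropic fading and any $N$, $M$ and $\rho$, the function $t\mapsto D(\sqrt t\,\bv x)$ is convex on $[0,\infty)$ for every $\bv x$. Consequently,
\[
C=\Cce\quad\Longleftrightarrow\quad D(\bv 0)\le\Cce .
\]
\end{theorem}
\begin{proof}
Fix $\Hm$, and let $s_1\le\dots\le s_N$ be the eigenvalues of $\rho\,\Hm^*\Hm$. Unitary changes of coordinates preserve the relative entropies involved, and so does adding or removing outputs that contain only noise. We may thus write the channel as $Y_k=\sqrt{s_k}\,u_k+Z_k$, $k=1,\dots,N$, where $\bv u$ is a rotation of $\bv x/\sqrt\rho$. Put $v_k=|y_k|^2$ and
\begin{equation}
f_k(t)\triangleq e^{-s_kt}I_0(2\sqrt{s_kv_kt})\,1_{\{t\ge0\}},\qquad g\triangleq f_1*\dots*f_N .
\end{equation}
Averaging first over the phases of $\bv U$ and then over the simplex shows that the CE output density is $\pi^{-N}(N-1)!\,e^{-\sum_kv_k}g(1)$. Hence
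\begin{equation}\label{eq:Psi}
D_\Hm(\bv x)=\E\big[\Psi(|Y_1|^2,\dots,|Y_N|^2)\big]-N-\log(N-1)!,\qquad \Psi(\bv v)\triangleq\sum_kv_k-\log g(1).
\end{equation}
The power series of $I_0$ gives $\partial_{v_k}f_k(t)=s_k\int_0^\infty e^{-s_ka}f_k(t-a)\,da$. Therefore, for all $k$ and $l$, equal or not,
\begin{align}
\partial_{v_k}g(1)&=s_k\int_0^\infty e^{-s_ka}g(1-a)\,da,\label{eq:d1}\\
\partial_{v_k}\partial_{v_l}g(1)&=s_ks_l\int_0^\infty\!\!\int_0^\infty e^{-s_ka-s_lb}g(1-a-b)\,da\,db .
\end{align}
Each $f_k$ is log-concave, and so is $g$. By~\eqref{eq:lc}, $g(1)\,\partial_{v_k}\partial_{v_l}g(1)\le\partial_{v_k}g(1)\,\partial_{v_l}g(1)$. So every second partial derivative of $\Psi$ is nonnegative, and for vectors $\bv v,\bv a,\bv b$ with nonnegative entries,
\begin{equation}\label{eq:dcx}
\Psi(\bv v+\bv a+\bv b)-\Psi(\bv v+\bv a)-\Psi(\bv v+\bv b)+\Psi(\bv v)\ge0 .
\end{equation}

Now take the input $\sqrt t\,\bv x$. By~\eqref{eq:ncx}, the vector $(|Y_k|^2)_k$ has the law of $\bv V+\bv W(t)$. Here $\bv V$ has i.i.d.\ unit exponential entries, and the $W_k$ are independent compound Poisson processes with rates $s_k|u_k|^2$ and unit exponential jumps. In~\eqref{eq:dcx}, take $\bv v=\bv V+\bv W(t)$, let $\bv a$ and $\bv b$ be independent copies of $\bv W(\delta)$, and average. This shows that $t\mapsto D_\Hm(\sqrt t\,\bv x)$ is midpoint convex, hence convex by continuity. The same holds for $D$. Its maximum on $\sX$ is therefore $\max\{D(\bv 0),\Cce\}$, and Lemma~\ref{L:kkt} concludes the proof.
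\end{proof}

\subsubsection*{Square Rayleigh Channels}

We now evaluate the criterion for the matrix ensemble used in the numerical study of~\cite{Favano}.

\begin{theorem}\label{T:square}
Consider the TA constraint and Rayleigh fading with $M=N$, and let $\rho_N\triangleq(2N^2)^{2/3}$. For every $\varepsilon\in(0,1)$ and all $N\ge N_0(\varepsilon)$,
\[
C=\Cce\ \text{ for all }\rho\le(1-\varepsilon)\rho_N,\qquad C>\Cce\ \text{ for all }\rho\ge(1+\varepsilon)\rho_N .
\]
\end{theorem}

Near the threshold, the proof shows that $\Cce-D(\bv 0)$ is approximately $2N/\sqrt\rho-\rho/N$. The first term comes from the many weak eigenmodes and the second from the weakest one alone.

\begin{proof}
We keep the notation of the previous proof, with $s_k=\rho\lambda_k$.

\emph{Step 1: small eigenvalues.} For $u>0$, let $\Rm=(\Hm^*\Hm+u\Id_N)^{-1}$ and $\nu(u)=u\tr\Rm=\sum_ku/(\lambda_k+u)$. Gaussian integration by parts gives
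\[
N-\E\nu=\sum_{k,l}\E\big[\overline{H_{kl}}(\Hm\Rm)_{kl}\big]=\sum_{k,l}\E\big[R_{ll}-(\Hm\Rm\Hm^*)_{kk}R_{ll}\big]=\E[\nu^2]/u .
\]
Section~\ref{S:prelim} gives $\Var\nu\le\E\nu$, so $(\E\nu)^2+(1+u)\E\nu\ge Nu$. Thus
\begin{equation}\label{eq:nu}
\E[\nu(u)^2]\le Nu,\qquad \sqrt{Nu}-\tfrac12(1+u)\le\E\nu(u)\le\sqrt{Nu}.
\end{equation}
Let $\Lambda(u)\triangleq\E\sum_k\log(1+u/\lambda_k)=\int_0^u\E\nu(w)\,dw/w$. Integrating~\eqref{eq:nu}, from $1/N$ for the lower bound, gives
\begin{equation}\label{eq:Lambda}
\Lambda(u)\le2\sqrt{Nu}\quad(u>0),\qquad\Lambda(u)\ge2\sqrt{Nu}-2-\tfrac12u-\tfrac12\log(Nu)\quad(u\ge1/N).
\end{equation}

The number of eigenvalues in $[0,a]$ is at least $\nu(a/16)-\nu(a)/8$. For $a\le1$, its mean is therefore at least $\sqrt{Na}/8-1$. The Chernoff bound for Bernoulli sums then gives, with an absolute constant $c>0$ and for large $N$,
\begin{equation}\label{eq:second}
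\Pr\big[\lambda_2>1/(2\sqrt N)\big]\le e^{-cN^{1/4}} .
\end{equation}

Lastly, $\sum_k1/\lambda_k=\sum_k1/\ell_k^2$, where $\ell_k$ is the distance of the $k$th column from the span of the others. Each $\ell_k^2$ is a unit exponential, and $\ell_k^2\ge\lambda_1$. With $a=(\log N)/N$ we get $\E[\lambda_1/\ell_k^2]\le\Pr[\lambda_1>a]+\E\min\{1,a/\ell_k^2\}\le1/N+a(2+\log(1/a))$. Hence
\begin{equation}\label{eq:ratio}
\E\sum_k\lambda_1/\lambda_k=O(\log^2N).
\end{equation}

\emph{Step 2: the range $\rho\le\sqrt N$.} Let $\tau=\|\Hm\|_F^2$ and $\sG=\{\lambda_2\le1/(2\sqrt N)\}$. On $\sG$ we have $s_1,s_2\le1/2$, so $e^{t/2}f_1(t)$ and $e^{t/2}f_2(t)$ are nondecreasing. Each is then the convolution of $1_{\{t\ge0\}}$ with a positive measure on $[0,\infty)$. It follows that $e^{t/2}g(t)=\int(t-r)_+\,dm(r)$ for a positive measure $m$ on $[0,\infty)$. Since $(t-r)_+\le t(1-r)_+$ for $t\in[0,1]$,
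\[
g(1-a)\le(1-a)e^{a/2}g(1)\le e^{-a/2}g(1),\qquad0\le a\le1 .
\]
By~\eqref{eq:d1}, $\partial_{v_k}\Psi\ge1/(1+2s_k)\ge1/(1+2\rho\tau)$ everywhere. The representation $\bv V+\bv W(1)$, averaged over the CE input, now shows that on $\sG$
\[
\E_{\bv X^\circ}[D_\Hm(\bv X^\circ)]-D_\Hm(\bv 0)\ge\frac{\sum_ks_k/N}{1+2\rho\tau}=\frac\rho N\,\frac{\tau}{1+2\rho\tau}.
\]
Off $\sG$, the left-hand side is at least $-D_\Hm(\bv 0)\ge-\rho\tau/N$, by convexity of relative entropy. Therefore
\[
\frac N\rho\big(\Cce-D(\bv 0)\big)\ge\frac{\Pr[\sG\cap\{\tau\ge1\}]}{1+2\sqrt N}-2N^2\sqrt{\Pr[\sG^c]} .
\]
By~\eqref{eq:second}, this is positive for large $N$.

\emph{Step 3: estimates of $\Cce$ and $D(\bv 0)$.} Write the Gaussian input as $\sqrt\rho\,R\,\bv U$, where $R\ge0$ is independent of $\bv U$, $\E[R^2]=1$ and $\Var R\le\E(R^2-1)^2=1/N$. For this input,
\[
\Cav\le\I(\bv U;\bv Y\mid R,\Hm)+\I(R;\bv Y\mid\bv U,\Hm).
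\]
The first term is at most $\Cce$, because mutual information is concave in the SNR~\cite{Guo}. The second concerns a real scalar channel, and is at most $\frac12\E\log(1+2\rho\|\Hm\bv U\|^2/N)$. Hence
\begin{equation}\label{eq:sandwich}
\Cav-\tfrac12\log(1+2\rho)\le\Cce\le\Cav .
\end{equation}

For the input $\bv 0$, the $v_k$ are i.i.d.\ unit exponentials independent of $\Hm$. By~\eqref{eq:ncx}, $p\triangleq g\prod_ks_ke^{-v_k}$ is a probability density. Substituting it in~\eqref{eq:Psi} and using Stirling's formula, we get
\begin{equation}\label{eq:diff}
\Cav-D(\bv 0)=\Lambda(N/\rho)+\E\log p(1)-\tfrac12\log N+O(1).
\end{equation}
For $z>-s_1$, let $p_z$ be the density proportional to $e^{-zt}p(t)$. Again by~\eqref{eq:ncx},
\begin{equation}\label{eq:tilt}
-\log p(1)=\Phi(z)-\log p_z(1),\qquad\Phi(z)\triangleq-z+\sum_k\Big[\log\Big(1+\frac z{s_k}\Big)+\frac{v_kz}{s_k+z}\Big].
\end{equation}
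Here $p_z$ is the density of $\sum_k|c_k+Z_k'|^2/(s_k+z)$, with $c_k^2=s_kv_k/(s_k+z)$ and i.i.d.\ $Z_k'\sim\CN(0,1)$. It is log-concave and bounded by $s_1+z$. Its mean decreases continuously from $\infty$ to $0$ as $z$ runs over $(-s_1,\infty)$.

\emph{Step 4: the range $\sqrt N\le\rho\le(1-\varepsilon)\rho_N$.} Choose $z$ so that $p_z$ has mean one. By~\eqref{eq:mean}, $-\log p(1)\le\sup\Phi+\log(2e)$. For $z\le0$ we have $\Phi(z)\le s_1$. For $z\ge0$ we have $\Phi(z)\le L(z)-z$, where $L(z)\triangleq\sum_k(1+v_k)\log(1+z/s_k)$. Since $L'-1\le(L')^2/4$,
\[
\sup\Phi\le s_1+L(N/\rho)+\frac14\int_{N/\rho}^\infty L'(z)^2dz .
\]
Now $\E s_1=\rho/N$, and $\E L(N/\rho)=2\Lambda(N/\rho^2)\le4N/\rho$. Also $\E(1+v_k)^2=5$, so~\eqref{eq:nu} yields
\[
\E[L'(z)^2]\le5\,\E[\nu(z/\rho)^2]/z^2\le5\min\{N/(\rho z),\,N^2/z^2\}.
\]
Splitting the integral at $z=N\rho$, we obtain
\[
-\E\log p(1)\le\frac\rho N+\frac N\rho(6+3\log\rho)+\log(2e).
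\]
With~\eqref{eq:Lambda}, \eqref{eq:sandwich} and~\eqref{eq:diff}, this gives
\[
\Cce-D(\bv 0)\ge\frac{2N}{\sqrt\rho}\Big[1-\Big(\frac\rho{\rho_N}\Big)^{3/2}\Big]-O\Big(\Big(1+\frac N\rho\Big)\log N\Big).
\]
The error is $o(N/\sqrt\rho)$ uniformly over the range, so the right-hand side is positive for large $N$. Together with Step~2 and Theorem~\ref{T:test}, this proves the first claim.

\emph{Step 5: the range $\rho\ge(1+\varepsilon)\rho_N$.} Fix $\delta>0$ with $1-\delta>(1+\varepsilon)^{-3/2}$, and take $z=-(1-\delta)s_1$ in~\eqref{eq:tilt}. Then $p_z(1)\le s_1$ and $\log(1+z/s_k)\ge z/(s_k+z)\ge-s_1/(\delta s_k)$. By~\eqref{eq:ratio} and Jensen's inequality,
\[
-\E\log p(1)\ge(1-\delta)\frac\rho N-\log\frac\rho N-O(\delta^{-1}\log^2N).
\]
Moreover, $\Lambda(N/\rho)\le2N/\sqrt\rho\le(1+\varepsilon)^{-3/2}\rho/N$, and $\rho/N\ge N^{1/3}$. By~\eqref{eq:diff}, $D(\bv 0)>\Cav\ge\Cce$ for large $N$, uniformly over the range. Lemma~\ref{L:kkt} gives the second claim.
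\end{proof}

\subsection{Per-Antenna Constraint}

Here $X_k^\circ=A_ke^{\mathrm j\theta_k}$ with independent uniform phases. Let $\bv h_k$ be the $k$th column of $\Hm$, so that $A_k^2\|\bv h_k\|^2$ is the total SNR delivered by antenna $k$ alone. Let $\mu_\Hm(\bv y)$ be the smallest eigenvalue of $\nabla^2\psi_\Hm(\bv y)$. Differentiating~\eqref{eq:Cce} gives
\begin{equation}\label{eq:hess}
\nabla^2\psi_\Hm(\bv y)=2\Id_{2M}-4\operatorname{Cov}(\Hm\bv X^\circ\mid\bv Y=\bv y,\Hm),\qquad\text{so that}\qquad\mu_\Hm(\bv y)\ge-4\rho\|\Hm\|_F^2 .
\end{equation}

\begin{theorem}\label{T:PA}
Let $\delta\in[0,1)$. If a matrix $\Hm$ satisfies $A_k^2\|\bv h_k\|^2\le(1-\delta)/2$ for all $k$, then $\mu_\Hm(\bv y)\ge\delta/N$ for all $\bv y$. Consequently, for the PA constraint, $C=\Cce$ for every phase-invariant fading law with $\max_kA_k^2\|\bv h_k\|^2\le1/2$ almost surely.
\end{theorem}

The condition involves one column at a time. The total received power may grow linearly with $N$, and the columns may be nearly parallel. The proof uses a spectral gap on the circle.

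\begin{lemma}\label{L:circle}
For every real $\kappa$, the nonzero eigenvalues of the operator $f\mapsto-f''+\kappa\sin\theta\,f'$ on the circle are at least one.
\end{lemma}
\begin{proof}
The operator is self-adjoint for the weight $e^{\kappa\cos\theta}$ and commutes with $\theta\mapsto-\theta$. So a nonconstant eigenfunction $f$, with eigenvalue $\lambda$, may be taken odd or even. Put $\phi=e^{\kappa\cos\theta/2}f$ in the first case and $\phi=e^{\kappa\cos\theta/2}f'$ in the second. Then $\phi$ is nonzero, vanishes at $0$ and $\pi$, and satisfies
\[
\mathcal S\phi\triangleq-\phi''+\big(\tfrac14\chi^2\sin^2\theta-\tfrac12\chi\cos\theta\big)\phi=\lambda\phi ,
\]
with $\chi=\kappa$ or $\chi=-\kappa$, respectively. The function $w=\sin\theta\,e^{\chi\cos\theta/6}$ is positive on $(0,\pi)$, vanishes at both ends, and satisfies $\mathcal Sw=(1+\frac29\chi^2\sin^2\theta)w\ge w$. Integrating this against the positive first Dirichlet eigenfunction of $\mathcal S$ on $(0,\pi)$ shows that the first Dirichlet eigenvalue is at least one. Hence $\lambda\ge1$.
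\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:PA}]
We adapt the coordinatewise Bochner argument used for spin systems by Helffer and Ledoux; see~\cite{Ledoux}. Fix $\Hm$ and $\bv y$. Let $\bv F(\boldsymbol\theta)=\sum_kA_k\bv h_ke^{\mathrm j\theta_k}$, with real $2M\times N$ Jacobian $\Jm$, and let $V=\|\bv y-\bv F\|^2$. In this proof, expectations refer to the posterior law of the phases, whose density is proportional to $e^{-V}$. Put $\mathcal L_k=\partial_k^2-(\partial_kV)\partial_k$ and $\mathcal L=\sum_k\mathcal L_k$, and let $f$ be a smooth function on the torus.

As a function of $\theta_k$ alone, $V$ equals a constant minus $\kappa\cos(\theta_k-\theta_0)$, for some $\kappa$ and $\theta_0$ that depend on the other phases. Lemma~\ref{L:circle} and the spectral theorem therefore give $\E(\mathcal L_kf)^2\ge\E(\partial_kf)^2$. For $k\ne l$, two integrations by parts give
\[
\E[\mathcal L_kf\,\mathcal L_lf]=\E(\partial_k\partial_lf)^2+\E[\partial_k\partial_lV\,\partial_kf\,\partial_lf],\qquad\partial_k\partial_lV=2(\Jm^T\Jm)_{kl}.
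\]
The diagonal entries of $2\Jm^T\Jm$ equal $2A_k^2\|\bv h_k\|^2\le1-\delta$, and $\|\Jm\|_F^2\le N/2$. Summing over $k$ and $l$, we obtain
\begin{equation}\label{eq:bochner}
\E(\mathcal Lf)^2\ge\delta\,\E\|\nabla f\|^2+2\,\E\|\Jm\nabla f\|^2\ge2(1+\delta/N)\,\E\|\Jm\nabla f\|^2 .
\end{equation}

Let $\bv e$ be a unit vector and $\sigma^2=\Var\langle\bv e,\bv F\rangle$. Since $\mathcal L$ is elliptic and the torus is compact, there is a smooth $f$ with $-\mathcal Lf=\langle\bv e,\bv F-\E\bv F\rangle$. Integration by parts and~\eqref{eq:bochner} give
\[
\sigma^2=\E(\mathcal Lf)^2=\E\langle\bv e,\Jm\nabla f\rangle\le\frac{\sigma}{\sqrt{2(1+\delta/N)}} .
\]
So $\sigma^2\le N/(2N+2\delta)$, and~\eqref{eq:hess} yields $\mu_\Hm(\bv y)\ge2\delta/(N+\delta)\ge\delta/N$. With $\delta=0$, $\psi_\Hm$ is convex, and $C=\Cce$ follows as in Theorem~\ref{T:all}(a).
\end{proof}

\subsubsection*{Rayleigh Channels}

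By Theorem~\ref{T:all}(b), the CE input eventually fails under the PA constraint and Rayleigh fading. With many transmit antennas, however, it fails only at extremely high SNR.

\begin{theorem}\label{T:PAray}
Consider the PA constraint with $A_k^2=\rho/N$ for all $k$, and Rayleigh fading.

(a) For every $\varepsilon\in(0,1)$ there is $K_\varepsilon$ such that $C=\Cce$ whenever $M\ge K_\varepsilon\log(2N)$ and $\rho\le(1-\varepsilon)N/(2M)$.

(b) For every $M$ there are $c_M>0$ and $N_0(M)$ such that $C=\Cce$ whenever $N\ge N_0(M)$ and $\rho\le e^{c_MN}$.
\end{theorem}
\begin{proof}
By~\eqref{eq:hess}, we may differentiate $D$ twice under the expectation. The second derivative of $D$ in any unit direction of the complex coordinate $x_k$ is then at least
\[
\Gamma_k(\bv x)\triangleq\E\big[\|\bv h_k\|^2\mu_\Hm(\Hm\bv x+\bv Z)\big].
\]
If every $\Gamma_k$ is nonnegative on $\sX$, we can move the coordinates to their circles one at a time without decreasing $D$. Then $C=\Cce$ by~\eqref{eq:const} and Lemma~\ref{L:kkt}.

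Suppose that $\mu_\Hm(\Hm\bv x+\bv Z)\ge\mu_0>0$ outside an event of probability at most $p_0$. On that event we use~\eqref{eq:hess}. The $L^2$ norms of $\|\bv h_k\|^2$ and $\|\bv h_k\|^2\|\Hm\|_F^2$ are at most $\sqrt2M$ and $5NM^2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Gamma}
\Gamma_k(\bv x)\ge\mu_0M\big(1-\sqrt{2p_0}\big)-20\rho NM^2\sqrt{p_0}.
\end{equation}

(a) Outside an event of probability at most $p_0=Ne^{-\varepsilon^2M/6}$, all columns satisfy $\|\bv h_l\|^2\le(1+\varepsilon)M$. Theorem~\ref{T:PA} with $\delta=\varepsilon^2$ then allows $\mu_0=\varepsilon^2/N$. Since $\rho M\le N/2$, the right-hand side of~\eqref{eq:Gamma} is positive if $K_\varepsilon$ is large enough.

(b) We prove a local limit theorem for the Hessian by exponential tilting. Below, $c$ and $K$ are positive constants that depend only on $M$ and may change from line to line. Let $A^2=\rho/N$ and $n=N+A^{-2}$. For $\eta>0$, let $\sG$ be the event that
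\begin{itemize}
\item $\|\Hm\|_F^2\le2MN$ and $\max_l\|\bv h_l\|^2\le\eta N$;
\item each of the $M$ standard basis vectors has at least $cN$ columns within distance $1/(2\sqrt M)$ of it.
\end{itemize}
For small $c$ and fixed $\eta$, Chernoff bounds show that $\Pr[\sG^c]$ is exponentially small in $N$. Fix $\Hm\in\sG$. For every $\boldsymbol\xi\in\mathbb C^M$, at least $cN$ columns satisfy
\begin{equation}\label{eq:cols}
\|\bv h_l\|\le2,\qquad|\bv h_l^*\boldsymbol\xi|\ge\|\boldsymbol\xi\|/(2\sqrt M).
\end{equation}

Consider the scaled CE output $\bv S=\sum_l\bv h_le^{\mathrm j\theta_l}+\bv Z/A$, and tilt its law by $e^{\langle\bv a,\bv S\rangle}$ with $\|\bv a\|\le1$. The summands remain independent and the noise is only shifted. The phase $\theta_l$ acquires a density proportional to $e^{\kappa\cos(\theta-\theta_0)}$ with $\kappa=|\bv h_l^*\bv a|$. Uniformly over $\kappa\le2$, the covariance of $e^{\mathrm j\theta}$ is bounded below. Its characteristic function at $\zeta\in\mathbb C$ has modulus at most $(1+c|\zeta|^2)^{-1/4}$. Indeed, this holds near zero by the covariance bound, for large $\zeta$ by the stationary phase estimate $O(|\zeta|^{-1/2})$, and in between by compactness, since the modulus is below one for $\zeta\ne0$.

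Let $\bv m(\bv a)$ be the tilted mean. Let $\phi$ and $\mathsf\Sigma$ be the characteristic function and covariance of $(\bv S-\bv m(\bv a))/\sqrt n$ under the tilted law. By~\eqref{eq:cols}, for $N$ large in terms of $M$,
\begin{gather}
c\,\Id_{2M}\preceq\mathsf\Sigma\preceq K\Id_{2M},\label{eq:cov}\\
|\phi(\boldsymbol\xi)|\le e^{-\|\boldsymbol\xi\|^2/(4A^2n)}\Big(1+\frac{c\|\boldsymbol\xi\|^2}{n}\Big)^{-cN}\le\Big(1+\frac{c\|\boldsymbol\xi\|^2}{n}\Big)^{-cn}\le\frac{K}{(1+\|\boldsymbol\xi\|^2)^{M+2}} .\label{eq:dom}
\end{gather}
The third absolute moments of the centered, normalized non-Gaussian summands add up to at most $8n^{-3/2}\sum_l\|\bv h_l\|^3\le K\sqrt\eta$. Replacing these summands one at a time by Gaussians with the same covariances gives
\[
\big|\phi(\boldsymbol\xi)-e^{-\langle\boldsymbol\xi,\mathsf\Sigma\boldsymbol\xi\rangle/2}\big|\le K\sqrt\eta\,\|\boldsymbol\xi\|^3 .
\]
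By~\eqref{eq:cov} and~\eqref{eq:dom}, the integral of the left-hand side against $1+\|\boldsymbol\xi\|^2$ tends to zero with $\eta$, uniformly in $N$, $\rho$, $\bv a$ and $\Hm\in\sG$. By Fourier inversion, the normalized density and its first two derivatives are then uniformly close to the Gaussian ones. We fix $\eta=\eta(M)$ so small that the Hessian of the negative logarithm of this density at the origin is at least $\frac12\mathsf\Sigma^{-1}$. Tilting changes a log-density only by an affine function, and $A^2n=1+\rho$. Hence
\[
\mu_\Hm\big(A\,\bv m(\bv a)\big)\ge c/(1+\rho),\qquad\|\bv a\|\le1 .
\]

The map $\bv m$ is the gradient of the cumulant generating function of $\bv S$, and $\bv m(\bv 0)=\bv 0$. By~\eqref{eq:cov}, $\langle\bv a,\bv m(\bv a)\rangle\ge cn$ when $\|\bv a\|=1$. So, if $\|\bv s\|<cn$, the cumulant generating function minus $\langle\bv a,\bv s\rangle$ attains its minimum over the unit ball in the interior, at a point where $\bv m(\bv a)=\bv s$. Thus $\mu_\Hm(\bv y)\ge c/(1+\rho)$ whenever $\Hm\in\sG$ and $\|\bv y\|<cAn$.

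Finally, for $\bv x\in\sX$ and random $\Hm$, the vector $(\Hm\bv x+\bv Z)/A$ has i.i.d.\ complex Gaussian entries of variance at most $n$. Its norm reaches $cn$ with probability at most $Me^{-c^2n/M}$. We can therefore apply~\eqref{eq:Gamma} with $\mu_0=c/(1+\rho)$ and $p_0=e^{-c'N}$, for some $c'=c'(M)>0$. Its right-hand side is positive for $\rho\le e^{c'N/5}$ and large $N$.
\end{proof}

\section{Conclusion}\label{S:end}

We studied peak-limited MIMO fading channels known only at the receiver. Under Rayleigh fading, the constant-envelope input is optimal at every SNR exactly when each amplifier feeds more antennas than the receiver has. In that case, \eqref{eq:Cce} is the peak-limited counterpart of Telatar's formula. For a single amplifier and isotropic fading, we gave a necessary and sufficient test in every dimension, and we located its threshold for large square Rayleigh channels. For one amplifier per antenna, we proved optimality under a bound on each column, and for Rayleigh fading in two ranges of dimensions and SNRs.

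The per-antenna conditions are only sufficient, and we have not found the threshold when $N$ and $M$ grow proportionally. The capacity above the thresholds, and the capacity with full channel knowledge at the transmitter, are not determined here.

\end{document}
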